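# High-dimensional Regression at the Minimax Rate in Optimal Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Jiao, Liu and Lu (2017) proved that their SDAR algorithm converges geometrically to the minimax $\ell_2$ error in sparse linear regression. Their theorem needs small submatrices of the $n\times p$ design to be nearly orthogonal, and each iteration costs $O(np)$. We weaken the hypothesis and lower the cost at the same time. We give a randomized support detection algorithm that converges geometrically under a lower bound on the sparse eigenvalues alone, or more generally under a null space condition. Suppose that there are $J$ important predictors, that the lower sparse eigenvalues are bounded away from zero, and that the signal-to-noise ratio is bounded. Then the algorithm reaches the minimax error in $O(np/\log(p/J))$ operations in total, so it inspects a vanishing fraction of the design when $p/J\to\infty$. Any larger error $\varepsilon$ below the noise level $\sigma$ costs $O(pJ\sigma^2/\varepsilon^2)$. We prove a matching lower bound for all algorithms under Laplace errors. Under Gaussian errors, the cost at the minimax rate is optimal up to a factor $\log\log p$.

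## 1. Introduction

We observe a response $y\in\mathbb R^n$ and a design $X\in\mathbb R^{n\times p}$ related by
$$
y=X\beta^*+\eta. \tag{1.1}
$$
The columns of $X$ have length $\sqrt n$, the noise $\eta$ has level $\sigma$, and all but $J$ coefficients of $\beta^*$ are zero or small. For well-conditioned designs the minimax $\ell_2$ error is of order $\sigma\sqrt{J\log(ep/J)/n}$ [Raskutti, Wainwright and Yu (2011)]. We ask how much computation is needed to attain this error, and on which designs.

Huang, Jiao, Liu and Lu (2017), HJLL below, gave an answer through support detection and root finding (SDAR). Let $c_-(s)$ and $c_+(s)$ be the extreme eigenvalues of $X_A'X_A/n$ over $|A|\le s$. Let $\theta_{s,s}$ be the largest operator norm of $X_A'X_B/n$ over disjoint sets of size at most $s$. Their Theorem 3.1 assumes that the model size $T\ge J$ satisfies
$$
\gamma=\frac{2\theta_{T,T}+(1+\sqrt2)\theta_{T,T}^2}{c_-(T)^2}+\frac{(1+\sqrt2)\theta_{T,T}}{c_-(T)}<1. \tag{1.2}
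$$
It concludes that the error decreases like $\gamma^k$ to the level $\sigma\sqrt{T\log p/n}$.

Condition (1.2) excludes strongly correlated predictors. Moreover, every iteration computes the dual vector $X'(y-X\beta^k)/n$ and therefore reads all of $X$. We remove both features.

### 1.1 Literature review

The SDAR iteration coincides with hard thresholding pursuit, which converges when the restricted isometry constant satisfies $\delta_{3J}<1/\sqrt3$ [Foucart (2011)]. Zhao and Luo (2020) obtained $\delta_{3J}<(\sqrt5-1)/2$ for iterative hard thresholding. Zhang et al. (2025) sharpened the statistical analysis of HJLL under a restricted isometry condition.

A general restricted condition number $\kappa=c_+/c_-$ can be handled with models of size $O(\kappa^2J)$ [Jain, Tewari and Kar (2014)] or $O(\kappa J)$ [Axiotis and Sviridenko (2021, 2022)]. The 2022 method uses $O(\kappa\log(1/\varepsilon))$ dual vectors. Lin, Mirrokni and Woodruff (2026) showed, under a complexity hypothesis, that the exponent of $\kappa$ in this model size is optimal for matching the best subset residual. Kelner et al. (2023) obtained nearly linear time for semi-random designs. All of these methods read the whole design.

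The Lasso needs only a restricted eigenvalue condition [Bickel, Ritov and Tsybakov (2009)]. The closest computational results to ours are the multistage stochastic mirror descent methods, which attain its rate in one pass [Agarwal, Negahban and Wainwright (2012), Juditsky, Kulunchakov and Tsyntseus (2020), Ilandarideva et al. (2022)]. They assume independent rows with bounds on the entries or their moments. For error $\varepsilon$ they use at least on the order of $pJ(\sigma/\varepsilon)^2\log p$ operations, which is $np$ at the minimax rate.

Sublinear algorithms that sample rows and columns go back to Grigoriadis and Khachiyan (1995) and Clarkson, Hazan and Woodruff (2012). Juditsky, Kılınç Karzan and Nemirovski (2013) applied such sampling to $\ell_1$ recovery. Hazan and Koren (2012) and Murata and Suzuki (2018) studied regression when few entries of each row are observed. The bounds we know in this literature retain a logarithm of the dimension.

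When candidates can be tested separately, that logarithm can be saved by sampling promising candidates more often [Even-Dar, Mannor and Mansour (2006), Haupt, Castro and Nowak (2011)]. In a correlated regression, however, an important predictor may look irrelevant until others have been fitted, so it cannot simply be eliminated.

### 1.2 Contributions

We call our procedure support detection by adaptive sampling (SDAS). The results are as follows.

- **A weaker hypothesis.** Geometric convergence holds for every fixed design with $Tc_-(T+J)\ge3600J$. Nothing is assumed about $c_+$, $\theta_{T,T}$ or individual entries of $X$. Designs satisfying (1.2) are also covered, with $T=O(J)$.
- **Sublinear cost.** Halving a prediction error of size $s$ takes $O\{T(n+p+p\sigma^2/s^2)\}$ operations, with no factor $\log p$. For bounded signal-to-noise ratio and $T\log(4p/T)\le n\le p$, the whole run costs $O(np/\log(4p/T))$. As $p/T\to\infty$, this is less than one SDAR iteration.
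- **Optimality.** Under Laplace errors, every algorithm with $\ell_2$ error $\varepsilon$ must read $\Omega(pJ\sigma^2/\varepsilon^2)$ entries, even on designs satisfying (1.2).

The statistical rate under lower eigenvalue conditions is familiar from the Lasso. What is new, to our knowledge, is the operation count and its optimality. The main device is a multiplicative update in which the weight of a predictor determines how often that predictor is inspected. It is analyzed with a potential adapted to this rule (Lemma 7.4).

### 1.3 Notation

Put $Z=X/\sqrt n$, with unit columns $Z_j$, and $Q(\beta)=\|y-X\beta\|_2^2/n$. The coordinate vectors are $e_j$. The vector $h_A$ agrees with $h$ on $A$ and vanishes elsewhere.

Let $A^*$ index $J\ge1$ largest entries of $\beta^*$ in absolute value, and set
$$
\bar\beta=\beta^*_{A^*},\qquad r^*=(y-X\bar\beta)/\sqrt n,\qquad \bar\sigma=\|r^*\|_2 .
$$
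For an integer $T\le p$, we measure the error and the effective noise by
$$
\|h\|_*=\|Zh\|_2+\frac{\|h\|_1}{\sqrt T},\qquad 
\nu=\sup_{h\ne0}\frac{|\langle r^*,Zh\rangle|}{\|h\|_*}\le\bar\sigma .
$$
We write $[z]=\max\{-1,\min\{1,z\}\}$. Reading an entry, an arithmetic operation, evaluating an elementary function and drawing a uniform random number each count as one operation.

### 1.4 Organization

Section 2 derives the algorithm, and Section 3 states its error bounds and total cost. Section 4 counts operations and gives the lower bound. Section 5 compares SDAS with earlier methods, and Section 6 discusses limitations. Proofs are collected in the Appendix.

## 2. Derivation of SDAS

The tuning parameters are the model size $T$ and a number $g\in(0,1]$. In the main cases $g=1/2$. For a scale $s>0$ define
$$
\rho=\rho(s)=\frac{s\sqrt T}{3},\qquad \lambda=\lambda(s)=\frac{3s}{g\sqrt T},\qquad F_s(\beta)=Q(\beta)+\lambda\|\beta\|_1 .
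$$
Given an estimate $u$, we seek a correction $v$ with $\|v\|_1\le\rho$ that makes $F_s(u+v)$ small, and then halve $s$. This restart scheme follows the multistage methods of Section 1.1. We write $v=\sum_a w_a\,a$, where $a$ ranges over the $2p$ *atoms* $\pm e_j$ and the weights $w_a$ are positive. Three kinds of sampling keep the cost low.

**Sampling rows.** Given $r\in\mathbb R^n$, draw $i_1,\dots,i_B$ independently with probabilities $r_i^2/\|r\|_2^2$, and put
$$
\hat d_j=\frac{\|r\|_2^2}{B}\sum_{l=1}^B\frac{Z_{i_lj}}{r_{i_l}}, \tag{2.1}
$$
with $\hat d=0$ if $r=0$. Because the columns have unit length,
$$
E\hat d_j=Z_j'r,\qquad E\hat d_j^2\le (Z_j'r)^2+\|r\|_2^2/B. \tag{2.2}
$$
This estimator, and the clipping applied to it below, come from Clarkson, Hazan and Woodruff (2012).

**Sampling columns.** An *$m$-sample* of $x\in\mathbb R^p$ is the average $\tilde x$ of $m$ independent vectors, each equal to $\|x\|_1\operatorname{sgn}(x_j)e_j$ with probability $|x_j|/\|x\|_1$. We take $\tilde x=0$ if $x=0$. This is Maurey's construction [Pisier (1981)], and
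$$
\|\tilde x\|_0\le m,\quad \|\tilde x\|_1=\|x\|_1,\quad E\tilde x=x,\quad E\|Z(\tilde x-x)\|_2^2\le\|x\|_1^2/m. \tag{2.3}
$$

**Sampling predictors.** Multiplicative updates use on the order of $T\log p$ steps, because a weight may have to grow by a factor of order $p$. Most predictors need not take part in most steps. Let
$$
\Lambda=\log(2p),\qquad w^0=\frac{\rho}{2p},\qquad 
\pi(w)=\min\Big\{1,\frac{\max(1,w/w^0)}{\Lambda}\Big\}.
$$
A *selection* is a random set that contains each atom $a$ with probability $\pi(w_a)$. It is drawn with fresh randomness, as described in Section 4.1.

Only selected atoms are updated, and we do not divide their updates by $\pi(w_a)$. An atom therefore starts out moving $\Lambda$ times more slowly than usual, but each doubling of its weight doubles its speed. The delays form a geometric series, which changes the number of steps by only a constant factor.

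Fix $\omega=2^{-15}$ and $N=\lceil\Lambda T/\omega^2\rceil$.

> **Algorithm 1 (one sweep).** Input: $u$ with $\|u\|_0\le T$, and $s>0$.
>
> 1. Set $w_a=w^0$ for all $a$, $\;r=r_1=(y-Xu)/\sqrt n$, and $B=\max\{1,\lceil Q(u)/s^2\rceil\}$.
> 2. For $t=1,\dots,N$:
>    - (a) Let $v_t=\sum_aw_aa$. Draw the $B$ rows that define $\hat d$ in (2.1) from the current $r$.
>    - (b) *Refresh.* With probability $1/\Lambda$, draw one atom $a$ with probability $w_a/\|w\|_1$ and set $r\leftarrow r+(\omega/T)(r_1-\|w\|_1Za-r)$.
>    - (c) *Update.* Draw a selection. For each $a$ in it, set $w_a\leftarrow w_ae^{[z_a]}$, where $z_a=(\omega/\rho)\,a'\{2\hat d-\lambda\operatorname{sgn}(u+v_t)\}$.
>    - (d) *Shrink.* While $\|w\|_1>\rho$, draw a selection and multiply its weights by $e^{-1/6}$.
> 3. Let $\bar u=u+N^{-1}\sum_tv_t$. Keep its $\lfloor T/2\rfloor$ largest entries in absolute value. Replace the remaining part by a $\lceil T/2\rceil$-sample of that part, and return the result $\tilde u$.
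>
> Abandon the sweep and return $u$ if it calls for more than $N$ shrinks or more than $8N/\Lambda$ refreshes.

> **Algorithm 2 (SDAS).** Input: $y\neq0$, $T$, $g$, an accuracy $\varepsilon>0$, and $\alpha\in(0,1/3)$.
>
> 1. Set $\beta^0=0$, $\;s_k=2^{1-k}\|y\|_2/\sqrt n$, and $K=\max\{1,\lceil\log_2(s_0/\varepsilon)\rceil\}$.
> 2. For $k=0,\dots,K-1$, run $L_k=\lceil\log_2\{2(K-k)^2/\alpha\}\rceil$ independent sweeps with input $(\beta^k,s_k)$. Let $\beta^{k+1}$ minimize $F_{s_k}$ among their outputs and $\beta^k$.

Every iterate has at most $T$ nonzero entries.

## 3. Nonasymptotic error bounds

We use two assumptions.

**(B1)** For every $h\in\mathbb R^p$,
$$
2\|h_{A^*}\|_1\le(1-g)\|h\|_1+\frac{g\sqrt T}{15}\|Zh\|_2 .
$$

**(B2)** The errors $\eta_i$ are independent, and for some $\sigma>0$ they satisfy $Ee^{t\eta_i}\le e^{\sigma^2t^2/2}$ for all real $t$.

Assumption (B1) is the robust null space property, imposed only at the set $A^*$. The next lemma relates it to the quantities used by HJLL.

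**Lemma 3.1.** *In each of the following cases, (B1) holds with $g=1/2$, and $\|h\|_2\le C_X\|h\|_*$ whenever $\|h\|_0\le T+J$.*

*(a) $Tc_-(T+J)\ge3600J$. Here $C_X=c_-(T+J)^{-1/2}$.*

*(b) Condition (1.2) holds at some model size $T_0\ge J$, and $T=7200J\le p$. Here $C_X=107$.*

**Theorem 3.1.** *Suppose (B1) holds. There is a constant $C$, depending only on $g$, such that the following statements are true.*

*(i) Fix $X$ and $y$. With probability at least $1-\alpha$ over the draws of Algorithm 2,*
$$
\|\beta^k-\bar\beta\|_*\le\max\Big\{\frac73\,2^{-k}\frac{\|y\|_2}{\sqrt n},\ \frac{240\,\nu}{g}\Big\},\qquad 0\le k\le K, \tag{3.1}
$$
*and the total number of operations is at most*
$$
C\Big\{pT\,\frac{\bar\sigma^2}{\varepsilon^2}\log\frac1\alpha+(n+p)TK\log\frac K\alpha\Big\}. \tag{3.2}
$$

*(ii) Suppose (B2) also holds, and take $\varepsilon$ equal to*
$$
\varepsilon_1=\|Z(\beta^*-\bar\beta)\|_2+2\sigma\sqrt{\frac{T\log(4p/T)+\log(1/\alpha)}{n}} .
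$$
*With probability at least $1-3\alpha$, (3.1) holds with $\varepsilon_1$ in place of $\nu$. On the same event $\|\beta^K-\bar\beta\|_*\le240\varepsilon_1/g$, and the total number of operations is at most*
$$
C\Big\{\frac{np}{\log(4p/T)}\log\frac1\alpha+(n+p)TK\log\frac K\alpha\Big\}. \tag{3.3}
$$

**Remark 3.1.** The restricted isometry conditions quoted in Section 1.1 also imply (B1) with $T=O(J)$. Indeed, if $\delta_{2J}<4/\sqrt{41}$, Theorem 6.13 of Foucart and Rauhut (2013) gives
$$
\|h_{A^*}\|_2\le \rho_0\|h_{(A^*)^c}\|_1/\sqrt J+\tau_0\|Zh\|_2 ,
$$
where $\rho_0<1$ and $\tau_0$ depend only on $\delta_{2J}$. One takes $g=(1-\rho_0)/(1+\rho_0)$.

**Remark 3.2.** The error bound (3.1) requires no knowledge of the noise. Part (ii) needs $\varepsilon_1$ only up to a constant factor, at the expense of the constants. The proof of Theorem 3.1 uses only $\|X_j\|_2\le\sqrt n$, so a design with entries in $[-1,1]$ does not have to be normalized first.

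**Corollary 3.1.** *Suppose (a) or (b) of Lemma 3.1 holds, and let $g=1/2$.*

*(i) With probability at least $1-\alpha$, for all $k\le K$,*
$$
\|\beta^k-\bar\beta\|_2\le C_X\max\{3\cdot2^{-k}\|y\|_2/\sqrt n,\ 480\,\nu\}.
$$

*(ii) Suppose that $\beta^*$ is $J$-sparse, (B2) holds, $n\le p$, and $\alpha$ is fixed. Put $\ell=2+\log(1+\|Z\beta^*\|_2/\sigma)$ and take $\varepsilon=\varepsilon_1$. With probability at least $1-3\alpha$,*
$$
\|\beta^K-\beta^*\|_2=O\Big(C_X\,\sigma\sqrt{\frac{T\log(4p/T)}{n}}\Big)
\quad\text{after}\quad 
O\Big(\frac{np}{\log(4p/T)}+pT\ell\log\ell\Big)\ \text{operations}.
$$

*(iii) Suppose $\bar m=\min_{j\in A^*}|\beta_j^*|>960C_X\nu$, and take $\varepsilon=\bar m/(3C_X)$. With probability at least $1-\alpha$, the $J$ largest entries of $\beta^K$ in absolute value are indexed by $A^*$. One least squares fit on these columns then gives the oracle estimator.*

**Remark 3.3.** In case (b), and in case (a) with $T=O(J)$, the error in (ii) has the minimax order. In (iii), if $\bar\sigma=O(\bar m/C_X)$, the support is found in $O\{(n+p)TK\log(K/\alpha)\}$ operations. This count does not involve the product $np$.

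## 4. Computational complexity

### 4.1 The cost of a sweep

Each step of Algorithm 1 begins with $\|w\|_1\le\rho$, and an update multiplies a weight by at most $e$. Thus $\|w\|_1\le e\rho$ at all times, and
$$
\sum_a\pi(w_a)\le\frac{2p+\|w\|_1/w^0}{\Lambda}\le\frac{8p}{\Lambda}.
$$

To draw a selection, store the atoms with $2^{-l-1}<\pi(w_a)\le2^{-l}$ in one array, for each integer $0\le l\le\log_2\Lambda$. In array $l$, choose a uniform starting position in $\{1,\dots,2^l\}$ and visit every $2^l$-th position. Retain a visited atom with probability $2^l\pi(w_a)$. The inclusion probabilities are then correct, and the number of visits is at most
$$
1+\log_2\Lambda+2\sum_a\pi(w_a)=O(p/\Lambda).
$$
After its weight changes, an atom can be moved between arrays in constant time.

The vectors $\hat d$ and $v_t$ are never formed in full. A required coordinate of $\hat d$ costs $O(B)$, and one of $v_t$ costs $O(1)$. The total weight and the sum $\sum_tv_t$ are maintained at constant cost per weight change, by recording when each weight last changed. Rows are drawn in constant time from an alias table, which is rebuilt in $O(n)$ operations after each refresh [Vose (1991)].

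The $N$ updates and at most $N$ shrinks therefore cost $O(NBp/\Lambda)=O(TBp)$. There are $O(T)$ refreshes, each costing $O(n+p)$. Initialization, step 3 and the evaluation of $F_s$ cost $O(nT+p)$. Hence every sweep, whatever its outcome, costs
$$
O\{T(n+pB)\}. \tag{4.1}
$$

### 4.2 A lower bound

We now give an algorithm the vector $y$ and unlimited computation, and charge it only for the entries of $X$ that it reads. It may choose these entries adaptively and at random.

The test problem is as follows. The entries of $X$ are independent uniform signs. There are $J$ disjoint blocks of $\lfloor p/J\rfloor$ columns. In each block, one independently and uniformly chosen coefficient equals $\varepsilon\sqrt{8/J}$. All other coefficients vanish. The errors are independent with variance $\sigma^2$, and $X$, $\beta^*$ and $\eta$ are independent.

**Theorem 4.1.** *Let $p\ge16J$ and $0<\varepsilon\le\sigma/3$. An algorithm that reads at most $M$ entries of $X$ satisfies $P(\|\hat\beta-\beta^*\|_2\le\varepsilon)\le1/5$ in each of the following cases.*

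*(i) The errors are Laplace and $M\le2^{-14}pJ\sigma^2/\varepsilon^2$.*

*(ii) The errors are Gaussian and, for a sufficiently small absolute constant $c>0$,*
$$
M\le \frac{c\,pJ\sigma^2}{\varepsilon^2\log\{2+n\varepsilon^2/(J\sigma^2)\}} .
$$

**Corollary 4.1.** *There is an absolute constant $C_1$ with the following property. Suppose that $p\ge\max(n,7200J)$ and*
$$
C_1\sigma\sqrt{J\log p/n}\le\varepsilon\le\sigma/3 .
$$
*In the test problem with Laplace errors, the least number of operations needed for $\ell_2$ error $\varepsilon$ with probability $1/2$ is $\Theta(pJ\sigma^2/\varepsilon^2)$, and SDAS attains this order. At the smallest permitted $\varepsilon$, it is $\Theta(np/\log p)$.*

**Remark 4.1.** In this range the test design satisfies (1.2) with probability at least $0.99$. The first term of (3.2) is therefore optimal in order, for fixed $\alpha$, even on the designs of HJLL. Laplace errors are covered by Theorem 3.1(i) but not by (B2). Within (B2), Theorem 4.1(ii) shows that the first term of (3.3) can be improved by at most a factor of order $\log\log p$.

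## 5. Comparison with thresholding and stochastic methods

The table lists the cost guaranteed for reaching each method's statistical error bound. We assume a bounded signal-to-noise ratio, a fixed confidence level, and $T\log(4p/T)\le n\le p$. The symbol $K$ stands for the logarithm of the ratio of initial to final error.

| Method | Design assumption | Order of cost |
|---|---|---|
| SDAR | Condition (1.2) | $npK$ |
| Hard thresholding pursuit | $\delta_{3J}<1/\sqrt3$ | $npK$, plus least squares fits |
| Regularized hard thresholding | $T\gtrsim\kappa J$ | $\kappa npK$ |
| Multistage mirror descent | Independent rows, restricted eigenvalues, entry or moment bounds | $np$ |
| SDAS | $Tc_-(T+J)\gtrsim J$, or (B1) | $np/\log(4p/T)$ |

To see the difference in hypotheses, take $Z_0$ with unit columns and lower sparse eigenvalue at least $1/2$ at order $T+J$. Append a row of ones and divide by $\sqrt2$. The resulting $Z$ has $c_-(T+J)\ge1/4$, so Lemma 3.1(a) applies with $T=14400J$.

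On the other hand, $c_+(s)\ge s/2$ for every $s\le p$. The restricted condition number grows at least linearly in the model size, so a requirement $T\gtrsim\kappa J$ cannot be met for large $J$. Condition (1.2) fails for all $T\ge3$, since it forces $c_+(T)<3/2$ by the proof of Lemma 3.1.

## 6. Concluding remarks

Geometric convergence to the minimax error requires neither near orthogonality nor a complete dual vector. For well-conditioned designs with bounded signal-to-noise ratio, the cost of accuracy $\varepsilon$ is governed by $pJ\sigma^2/\varepsilon^2$.

These results concern orders of magnitude. The constants are large, and we make no claim about practical speed. SDAS is randomized and uses a multiple of $J$ predictors, whereas SDAR permits $T=J$. We have not treated the $\ell_\infty$ bounds of HJLL. The factor $\log\log p$ for Gaussian errors remains open, as does the optimality of the second term in (3.2).

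## 7. Appendix: Proofs

Lemma 7.1 controls the noise. Lemmas 7.2 and 7.3 show that a small value of $F_s$ forces a small error. Lemma 7.4 introduces the potential for the selection rule, and Lemma 7.5 uses it to show that a sweep halves the error with probability at least $1/2$. Theorem 3.1 then follows by induction.

**Proof of Lemma 3.1.** (a) Put $c=c_-(T+J)$. Let $\tilde h$ be $h_{A^*}$ plus a $T$-sample of $h_{(A^*)^c}$. By (2.3),
$$
c\|h_{A^*}\|_2^2\le cE\|\tilde h\|_2^2\le E\|Z\tilde h\|_2^2\le\|Zh\|_2^2+\|h\|_1^2/T\le\|h\|_*^2 .
$$
Thus $2\|h_{A^*}\|_1\le2\sqrt{J/c}\,\|h\|_*\le(\sqrt T/30)\|Zh\|_2+\|h\|_1/30$, which implies (B1). The bound on $\|h\|_2$ follows from the definition of $c$.

(b) Put $c=c_-(T_0)\le1$ and $\theta=\theta_{T_0,T_0}$. Condition (1.2) gives $(3+\sqrt2)\theta/c<1$, so $\theta\le\theta/c<1/4$. Let $v$ be a $T_0$-sparse unit vector and $I$ a uniformly random subset of its support. Then
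$$
\big|\|Zv\|_2^2-1\big|=4\big|E\langle Zv_I,Zv_{I^c}\rangle\big|\le2\theta .
$$
Hence $c>1/2$ and $c_+(T_0)<3/2$.

Split the coordinates into consecutive blocks $I_0,I_1,\dots$ of size $J$, in decreasing order of $|h_j|$. The last block may be shorter. Then $\sum_{i\ge1}\|h_{I_i}\|_2\le\|h\|_1/\sqrt J$, so
$$
\|Zh_{I_0}\|_2^2\le\|Zh_{I_0}\|_2\|Zh\|_2+\theta\|h_{I_0}\|_2\|h\|_1/\sqrt J .
$$
Using $\|Zh_{I_0}\|_2\ge\sqrt c\,\|h_{I_0}\|_2$, we obtain
$$
\|h_{I_0}\|_2\le\sqrt2\,\|Zh\|_2+\frac{\|h\|_1}{4\sqrt J}.
$$
Therefore $2\|h_{A^*}\|_1\le\sqrt{8J}\,\|Zh\|_2+\|h\|_1/2$. This is (B1), because $\sqrt{8J}=\sqrt T/30$. Finally,
$$
\|h\|_2\le\sqrt2\,\|Zh\|_2+\frac{5\|h\|_1}{4\sqrt J}\le107\|h\|_* . \qquad\square
$$

**Lemma 7.1.** *Under (B2), with probability at least $1-2\alpha$, we have $\nu\le\varepsilon_1$ and $\bar\sigma\le\varepsilon_1+\sqrt2\,\sigma$.*

*Proof.* Let $\Pi$ be an orthogonal projection of rank at most $m$, and let $G$ be a standard Gaussian vector independent of $\eta$. Then
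$$
E e^{\|\Pi\eta\|_2^2/(4\sigma^2)}=Ee^{G'\Pi\eta/(\sqrt2\sigma)}\le Ee^{\|\Pi G\|_2^2/4}\le2^{m/2}.
$$
Let $\Pi_A$ project onto the span of the columns in $A$. We have $\binom pT2^{T/2}\le(4p/T)^T$. By Markov's inequality, each of the following holds with probability at least $1-\alpha$:
$$
\max_{|A|=T}\|\Pi_A\eta\|_2^2\le4\sigma^2\Big(T\log\frac{4p}T+\log\frac1\alpha\Big),\qquad 
\|\eta\|_2^2\le2n\sigma^2+4\sigma^2\log\frac1\alpha .
$$
For a $T$-sample $\tilde h$ of any $h$, taking expectations over the sample alone gives
$$
|\eta'Zh|\le E|\eta'Z\tilde h|\le\max_{|A|=T}\|\Pi_A\eta\|_2\,\|h\|_* .
$$
Both claims follow from $r^*=Z(\beta^*-\bar\beta)+\eta/\sqrt n$. $\square$

We assume (B1) from here through the proof of Theorem 3.1. Call $\beta$ **$s$-close** if
$$
\|Z(\beta-\bar\beta)\|_2\le s\quad\text{and}\quad\|\beta-\bar\beta\|_1\le\rho(s)/2 .
$$
This implies $\|\beta-\bar\beta\|_*\le7s/6$.

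**Lemma 7.2.** *We have $T\ge900J$, $\rho(s)\ge10s$ and $\lambda(s)\le s/5$. The zero vector is $\max(s_0,40\nu)$-close.*

*Proof.* For $h$ supported on $A^*$, (B1) gives
$$
(1+g)\|h\|_1\le(g\sqrt T/15)\|Zh\|_2. \tag{7.1}
$$
By averaging over signs, some sign vector on $A^*$ has $\|Zh\|_2^2\le J$. Hence $g\sqrt T\ge15(1+g)\sqrt J$, which proves the first three claims.

By (7.1), $\|\bar\beta\|_1\le\sqrt T\|Z\bar\beta\|_2/30$. Consequently
$$
\|Z\bar\beta\|_2^2=\langle y/\sqrt n-r^*,Z\bar\beta\rangle\le(s_0/2+2\nu)\|Z\bar\beta\|_2 .
$$
Thus $\|Z\bar\beta\|_2\le\max(s_0,40\nu)$, and the required $\ell_1$ bound follows as well. $\square$

Define
$$
\Gamma(h)=-2\langle r^*,Zh\rangle+\lambda(\|\bar\beta+h\|_1-\|\bar\beta\|_1),\qquad
\Delta_s(\beta)=\frac{F_s(\beta)-F_s(\bar\beta)}{s^2}+\frac1{64}.
$$
The function $\Gamma$ is convex, and $F_s(\bar\beta+h)-F_s(\bar\beta)=\|Zh\|_2^2+\Gamma(h)$.

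**Lemma 7.3.** *Let $s>0$ with $s\ge40\nu$, and let $\beta=\bar\beta+h$. Then*
$$
\Delta_s(\beta)\ge\Big(\frac{\|Zh\|_2}{s}-\frac18\Big)^2+\frac{2\|h\|_1}{3\rho}\ge0. \tag{7.2}
$$
*In particular, $\Delta_s(\beta)\le9/64$ implies that $\beta$ is $(s/2)$-close.*

*Proof.* Put $x=\|Zh\|_2/s$ and $b=\|h\|_1/\rho$. By (B1),
$$
\lambda(\|\bar\beta+h\|_1-\|\bar\beta\|_1)\ge\lambda(\|h\|_1-2\|h_{A^*}\|_1)\ge s^2(b-x/5).
$$
Also $2|\langle r^*,Zh\rangle|\le s^2(x+b/3)/20$. Hence $\Delta_s(\beta)\ge x^2-x/4+1/64+59b/60$, which gives (7.2). If $\Delta_s(\beta)\le9/64$, then $x\le1/2$ and $b\le27/128<1/4$. $\square$

For a target weight $m\ge0$ and a current weight $w>0$, let
$$
D_m(w)=\int_m^w\frac{z-m}{z\,\pi(z)}\,dz\ \ge0 .
$$

**Lemma 7.4.** *For $|\delta|\le1$ and every real $z$,*
$$
\pi(w)\{D_m(we^\delta)-D_m(w)\}\le(w-m)\delta+(w+m)\delta^2, \tag{7.3}
$$
$$
\pi(w)\{D_m(we^{[z]})-D_m(w)\}\le(w-m)z+2(w+m)z^2. \tag{7.4}
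$$
*If $m\le\rho$, then*
$$
D_m(w^0)\le\Lambda(w^0+2m). \tag{7.5}
$$

*Proof.* As a function of $\log w$, the function $\log\pi(w)$ is nondecreasing and 1-Lipschitz. Thus $\pi(we^x)=\pi(w)e^{\phi(x)}$, where $\phi(x)$ lies between $0$ and $x$. The left side of (7.3) equals
$$
\int_0^\delta\{we^{x-\phi(x)}-me^{-\phi(x)}\}\,dx .
$$
For $|x|\le1$, the integrand differs from $w-m$ by at most $(w+m)(e^{|x|}-1)\le2(w+m)|x|$. This proves (7.3). Inequality (7.4) follows because $|z-[z]|\le z^2$ and $[z]^2\le z^2$.

If $m\le w^0$, then $D_m(w^0)\le\Lambda w^0$. For $z\ge w^0$ we have $1/\pi(z)\le1+\Lambda w^0/z$. So if $w^0<m\le\rho$,
$$
D_m(w^0)\le m\int_{w^0}^m\Big(\frac1z+\frac{\Lambda w^0}{z^2}\Big)dz\le m\{\log(2p)+\Lambda\}=2\Lambda m. \qquad\square
$$

**Lemma 7.5.** *Suppose $s\ge40\nu$ and $u$ is $s$-close. With probability at least $1/2$, the output of Algorithm 1 satisfies $\Delta_s\le9/64$.*

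*Proof.* We analyze the sweep without the abandonment rule and restore that rule at the end. Let $w_t$ and $r_t$ be the state at the start of step $t$, and let $E_t$ denote expectation given the history up to that moment. Put
$$
h_t=u+v_t-\bar\beta,\qquad \xi_t=r_t-r^*,\qquad m_a=\max\{a'(\bar\beta-u),0\},\qquad D(w)=\sum_aD_{m_a}(w_a).
$$
Then $\sum_am_a\le\rho/2$ and $\sum_a(w_{t,a}-m_a)a=h_t$. Also $\xi_1=Z(\bar\beta-u)$, so $\|\xi_1\|_2\le s$. By (7.5), $D(w_1)\le2\Lambda\rho$.

*Step 1: updates.* We have $|Z_j'r^*|\le2\nu\le s/20$. Since $\|r_1\|_2\le s\sqrt B$, we also have $\|r_t\|_2/\sqrt B\le2s+\|\xi_t\|_2$. By (2.2) and $\lambda\le s/5$,
$$
\frac{\rho^2}{\omega^2}E_tz_a^2\le8\{(s/20+\|\xi_t\|_2)^2+(2s+\|\xi_t\|_2)^2\}+2\lambda^2\le65s^2+32\|\xi_t\|_2^2 .
$$
The subgradient inequality for the $\ell_1$ norm gives
$$
\frac\rho\omega\sum_a(w_{t,a}-m_a)E_tz_a=h_t'\{2Z'r_t-\lambda\operatorname{sgn}(u+v_t)\}\le-\Gamma(h_t)+2\langle\xi_t,Zh_t\rangle .
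$$
Let $w_t^+$ denote the weights after step 2(c). Given the history, the selection is independent of the sampled rows. We may therefore sum (7.4) over the atoms. Using $\sum_a(w_{t,a}+m_a)\le3\rho/2$, we get
$$
\frac\rho\omega E_t\{D(w_t^+)-D(w_t)\}\le-\Gamma(h_t)+2\langle\xi_t,Zh_t\rangle+\omega(195s^2+96\|\xi_t\|_2^2). \tag{7.6}
$$

*Step 2: shrinks.* Suppose the total weight is $W>\rho$. By (7.3) with $\delta=-1/6$, the conditional expected change of $D$ in one shrink is at most
$$
-\frac{W-\rho/2}{6}+\frac{W+\rho/2}{36}\le-\frac\rho{24}.
$$
Let $H_t$ be the number of shrinks in step $t$. Recall that $D\ge0$. Stop the loop after a fixed number of shrinks, and let that number tend to infinity. This shows that $H_t$ is almost surely finite and, by Fatou's lemma, that
$$
E_tD(w_{t+1})+\frac\rho{24}E_tH_t\le E_tD(w_t^+). \tag{7.7}
$$

*Step 3: refreshes.* A refresh moves $\xi_t$ a fraction $\omega/T$ of the way to $\xi_1-\|w_t\|_1Za$. This point has conditional mean $-Zh_t$ and norm at most $s+\rho\le1.1\rho$. By induction, $\|\xi_t\|_2\le1.1\rho$. The squared length of a move is thus at most $(2.2\rho\omega/T)^2\le\omega^2s^2/T$. A refresh occurs with probability $1/\Lambda$, so
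$$
E_t(\xi_{t+1}-\xi_t)=-\frac{\omega}{\Lambda T}(\xi_t+Zh_t),\qquad E_t\|\xi_{t+1}-\xi_t\|_2^2\le\frac{\omega^2s^2}{\Lambda T}. \tag{7.8}
$$
It follows that
$$
\frac{\Lambda T}{\omega}E_t(\|\xi_{t+1}\|_2^2-\|\xi_t\|_2^2)\le-2\|\xi_t\|_2^2-2\langle\xi_t,Zh_t\rangle+\omega s^2. \tag{7.9}
$$

*Step 4: averaging.* The inner products in (7.6) and (7.9) cancel. The initial value of the combined potential is
$$
\frac\rho\omega D(w_1)+\frac{\Lambda T}\omega\|\xi_1\|_2^2\le\frac{11\Lambda Ts^2}{9\omega}\le2\omega Ns^2 .
$$
Let $\bar h=\bar u-\bar\beta$ and $\bar\xi$ be the averages of $h_t$ and $\xi_t$ over $t\le N$. Put $H=\sum_tH_t$ and $\chi=\Lambda T/(\omega N)\le\omega$. Sum (7.6), $\rho/\omega$ times (7.7), and (7.9) over $t$, and divide by $N$. Convexity, $D\ge0$ and $96\omega\le1/2$ yield
$$
E\Big\{\Gamma(\bar h)+\frac32\|\bar\xi\|_2^2+\chi\|\xi_{N+1}\|_2^2+\frac{\rho^2H}{24\omega N}\Big\}\le198\,\omega s^2. \tag{7.10}
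$$

Next we replace $\bar\xi$ by $Z\bar h$. Let $\zeta=\sum_t(\xi_{t+1}-E_t\xi_{t+1})$. By (7.8) and the orthogonality of martingale increments,
$$
\bar\xi+Z\bar h=\chi(\xi_1-\xi_{N+1}+\zeta),\qquad \chi^2E\|\zeta\|_2^2\le\chi\omega s^2\le\omega^2s^2 .
$$
Therefore
$$
E\|Z\bar h\|_2^2\le\tfrac32E\|\bar\xi\|_2^2+3E\|\bar\xi+Z\bar h\|_2^2\le\tfrac32E\|\bar\xi\|_2^2+9\chi^2E\|\xi_{N+1}\|_2^2+18\omega^2s^2 .
$$
We have $9\chi\le1$ and $198\omega+18\omega^2\le1/128$. Combining the last display with (7.10) gives
$$
E\Delta_s(\bar u)+\frac{\rho^2\,EH}{24\omega Ns^2}\le\frac1{128}+\frac1{64}=\frac3{128}. \tag{7.11}
$$
Both terms on the left are nonnegative, by Lemma 7.3. In particular, $EH\le N/8$.

*Step 5: sparsification.* Since $J\le\lfloor T/2\rfloor$, the part of $\bar u$ that is sampled has $\ell_1$ norm at most $\|\bar u_{(A^*)^c}\|_1\le\|\bar h\|_1$. Moreover $\|\bar h\|_1\le3\rho/2$. Sampling is unbiased and preserves the $\ell_1$ norm. By (2.3) and (7.2),
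$$
E\{\Delta_s(\tilde u)\mid\bar u\}\le\Delta_s(\bar u)+\frac{2\|\bar h\|_1^2}{Ts^2}\le\Delta_s(\bar u)+\frac{\|\bar h\|_1}{3\rho}\le\frac32\Delta_s(\bar u).
$$
Thus $E\Delta_s(\tilde u)\le9/256$. Markov's inequality gives $P\{\Delta_s(\tilde u)>9/64\}\le1/4$.

The expected number of refreshes is $N/\Lambda$, and $EH\le N/8$. So each of the two causes of abandonment has probability at most $1/8$. A union bound completes the proof. $\square$

**Proof of Theorem 3.1.** (i) Let $k_1$ be the first index with $s_{k_1}<40\nu$, with $k_1=\infty$ if $\nu=0$.

Suppose $k<\min(k_1,K)$ and $\beta^k$ is $s_k$-close. By Lemma 7.5, with conditional probability at least $1-2^{-L_k}$, some sweep has $\Delta_{s_k}\le9/64$. The minimizer $\beta^{k+1}$ then satisfies the same inequality, so it is $s_{k+1}$-close by Lemma 7.3. The failure probabilities sum to at most $\sum_{j\ge1}\alpha/(2j^2)<\alpha$.

If $k_1\ge1$, Lemma 7.2 starts the induction. Hence, with probability at least $1-\alpha$, every $\beta^k$ with $k\le\min(k_1,K)$ is $s_k$-close and satisfies (3.1).

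It remains to treat $k_1\le k\le K$. Put $s_*=40\nu$. The vector $\beta^{k_1}$ is $s_*$-close, by the induction or, when $k_1=0$, by Lemma 7.2. Since $\lambda(s)\rho(s)=s^2/g$,
$$
\Delta_{s_*}(\beta^{k_1})\le1+\frac7{120}+\frac1{2g}+\frac1{64}\le\frac2g .
$$
Whatever the random draws, $\big|\|\beta^{j+1}\|_1-\|\beta^j\|_1\big|\le\rho(s_j)$ and $F_{s_j}(\beta^{j+1})\le F_{s_j}(\beta^j)$. Hence $Q(\beta^{j+1})\le Q(\beta^j)+s_j^2/g$. Summing the geometric series from $j=k_1$ gives
$$
Q(\beta^k)\le Q(\beta^{k_1})+\frac{4s_*^2}{3g},\qquad\|\beta^k\|_1\le\|\beta^{k_1}\|_1+2\rho(s_*).
$$
Thus $\Delta_{s_*}(\beta^k)\le6/g$. By (7.2),
$$
\|Z(\beta^k-\bar\beta)\|_2\le3s_*/g,\qquad \|\beta^k-\bar\beta\|_1\le9\rho(s_*)/g .
$$
So $\|\beta^k-\bar\beta\|_*\le6s_*/g=240\nu/g$, which proves (3.1).

On the same event, $\nu\le\bar\sigma$ gives $Q(\beta^k)^{1/2}\le7s_k/6+241\bar\sigma/g$. The batch size in iteration $k$ is therefore $O(1+\bar\sigma^2/s_k^2)$. If $K=1$, the only batch size is $1$, and (3.2) follows from (4.1). Otherwise $s_{K-j}>2^{j-1}\varepsilon$ for $1\le j\le K$. By (4.1), the total cost is then at most a constant times
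$$
\sum_{j=1}^K\log\frac{2j^2}{\alpha}\,\Big\{(n+p)T+4^{-j}pT\frac{\bar\sigma^2}{\varepsilon^2}\Big\},
$$
which is bounded by (3.2).

(ii) Apply part (i) conditionally on $\eta$, on the event of Lemma 7.1. There $\nu\le\varepsilon_1$ and
$$
\frac{\bar\sigma^2}{\varepsilon_1^2}\le2+\frac{4\sigma^2}{\varepsilon_1^2}\le2+\frac{n}{T\log(4p/T)} .
$$
Since $s_K\le\varepsilon_1$, all the claims follow. $\square$

**Proof of Corollary 3.1.** Part (i) follows from (3.1) and Lemma 3.1, because $\|\beta^k-\bar\beta\|_0\le T+J$.

The error bound in (ii) follows in the same way from Theorem 3.1(ii). On the event of Lemma 7.1, $\|y\|_2/\sqrt n\le\|Z\beta^*\|_2+\varepsilon_1+\sqrt2\sigma$. Hence $K=O\{\ell+\log(2+\sigma/\varepsilon_1)\}$, and
$$
K\log(K/\alpha)=O(\ell\log\ell+\sigma^2/\varepsilon_1^2).
$$
Insert this in (3.3) and use $\sigma^2/\varepsilon_1^2\le n/\{4T\log(4p/T)\}$.

In (iii), $\|\beta^K-\bar\beta\|_\infty\le C_X\max(7\varepsilon/6,480\nu)<\bar m/2$. The entries of $\beta^K$ on $A^*$ thus exceed $\bar m/2$ in absolute value, and all others are smaller than $\bar m/2$. $\square$

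**Proof of Theorem 4.1.** We use the change of measure argument for bandit problems [Auer et al. (2002)]. Put $q=\lfloor p/J\rfloor\ge16$, $m=\varepsilon\sqrt{8/J}\le\sigma$ and $M'=8M/J$. We may assume that no entry is read twice.

In each block, guess that the nonzero coefficient lies at a largest entry of $\hat\beta$. A wrong guess contributes at least $m^2/2$ to the squared error. If $\|\hat\beta-\beta^*\|_2\le\varepsilon$, at most $J/4$ guesses are therefore wrong. Also, at most $J/8$ blocks receive more than $M'$ queries.

Call a block *solved* if its guess is right and it receives at most $M'$ queries. Success requires at least $5J/8$ solved blocks. By Markov's inequality, it suffices to show that each block is solved with probability at most $1/8$.

Fix a block. Condition on the algorithm's random numbers and on all columns and coefficients outside the block. Subtracting their contribution from $y$ leaves $\tilde y=mX_j+\eta$, where $j$ is uniform in the block. Stop the algorithm without a guess if it tries to exceed $M'$ queries in the block.

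Let $P_j$ be the law of $\tilde y$ and the query answers, given $j$. The marginal law of $\tilde y$ does not depend on $j$. Let $P_0$ have this same marginal, but with all answers independent uniform signs.

Let $f$ be the error density. Under $P_j$, given $\tilde y$, the entries of the block are independent. They are uniform outside column $j$, while
$$
P_j(X_{ij}=\pm1\mid\tilde y)=\frac{e^{\pm b_i}}{2\cosh b_i},\qquad b_i=\frac12\log\frac{f(\tilde y_i-m)}{f(\tilde y_i+m)} .
$$
The Kullback–Leibler divergence of a uniform sign from this law is $\log\cosh b_i\le b_i^2/2$. By the chain rule,
$$
\mathcal I:=\frac1q\sum_j\mathrm{KL}(P_0\|P_j)\le\frac1{2q}E_0\sum_{(i,j)\text{ queried}}b_i^2 .
$$
The events that the guess equals $j$ are disjoint. By Pinsker's and Jensen's inequalities, the block is solved with probability at most $1/q+\sqrt{\mathcal I/2}$. It thus suffices to prove $\mathcal I\le1/128$. Since $qJ\ge p/2$,
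$$
\frac{M'm^2}{q\sigma^2}\le\frac{128M\varepsilon^2}{pJ\sigma^2}. \tag{7.12}
$$

(i) Here $f(x)\propto e^{-\sqrt2|x|/\sigma}$, so $b_i^2\le2m^2/\sigma^2$. Thus $\mathcal I$ is at most the left side of (7.12), which is at most $1/128$.

(ii) Here $b_i=m\tilde y_i/\sigma^2$. Under $P_0$ we can write $\tilde y_i=\pm m+\sigma G_i$, with $G_i$ standard Gaussian. For every $x\ge0$,
$$
b_i^2/2\le(m^2/\sigma^2)\{1+x+(G_i^2-x)_+\},\qquad E(G_i^2-x)_+\le4e^{-x/2}.
$$
Each row of the block is queried at most $q$ times, so
$$
\mathcal I\le\frac{M'm^2}{q\sigma^2}(1+x)+\frac{4nm^2}{\sigma^2}e^{-x/2}.
$$
Take $x=2\log(1+1024nm^2/\sigma^2)$. The second term is then at most $1/256$. Since $1+x=O(\log\{2+n\varepsilon^2/(J\sigma^2)\})$, (7.12) makes the first term at most $1/256$ when $c$ is small enough. $\square$

**Proof of Corollary 4.1.** The lower bound is Theorem 4.1(i).

For the upper bound, the assumptions give $n\ge9C_1^2J\log p$. An $n\times p$ matrix of independent signs, divided by $\sqrt n$, has $\delta_{2J}\le0.1$ with probability at least $0.99$ once $n$ exceeds a large absolute multiple of $J\log(ep/J)$ [Baraniuk et al. (2008)]. In that event $\theta_{J,J}\le0.1$ and $c_-(J)\ge0.9$, so (1.2) holds. Lemma 3.1(b) then applies with $T=7200J$.

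By Markov's inequality, $\bar\sigma\le10\sigma$ with probability at least $0.99$. By Hoeffding's inequality, applied conditionally on $\eta$, we have $\|Z'r^*\|_\infty\le2\bar\sigma\sqrt{\log p/n}$ with probability at least $1-2/p$. On these events,
$$
\nu\le\sqrt T\,\|Z'r^*\|_\infty\le20\sigma\sqrt{T\log p/n},\qquad\|y\|_2/\sqrt n=O(\sigma).
$$
Run SDAS with accuracy $\varepsilon/125$ and $\alpha=0.1$. For large $C_1$, (3.1) and Lemma 3.1(b) give $\|\beta^K-\beta^*\|_2\le\varepsilon$, with overall probability greater than $1/2$. Since $K=O(\log(\sigma/\varepsilon))$ and $n\le p$, the cost (3.2) is $O(pJ\sigma^2/\varepsilon^2)$. Stopping any run that exceeds this budget makes the cost bound deterministic. $\square$
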